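\documentclass[11pt]{article}
\usepackage{parskip,amsmath,amssymb,amsthm,geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\idf}{\mathbf{1}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\dto}{\overset{d}{\longrightarrow}}

\title{Panel Quantile Regression with Common Shocks of Arbitrary Strength}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We derive the large-$T$ distribution of the fixed-effects quantile regression (FEQR) estimator when common shocks may be strong, weak or absent. The number of units $N$ is unrestricted, and both common and idiosyncratic shocks may be strongly mixing. Let $\sigma_N^2$ be the long-run variance of the cross-sectional average of the influence function. The estimator is asymptotically normal and correctly centred whenever $T\sigma_N^2\to\infty$. Chiang, Galvao and Wei (2026) proved this when $\sigma_N^2$ has a positive limit, $(\log N)^2/T\to0$ and the shocks are finitely dependent. Our threshold is sharp. Below it the incidental parameter bias is in general random. We give an explicit second-order expansion, approximate the law of the estimator by that of a quadratic polynomial in Gaussian variables, and show that the half-panel jackknife need not restore normality. We also construct a confidence interval that is valid in all these regimes, and prove that no such interval can have length $O_p(1/T)$.
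\end{abstract}

\section{Introduction}

Quantile regression (Koenker and Bassett, 1978) measures how covariates move different parts of the distribution of an outcome. Its standard panel version, the fixed-effects quantile regression (FEQR) of Koenker (2004), gives each of $N$ units its own intercept and estimates a common slope from $T$ periods. Units observed at the same dates face the same recessions, reforms and market movements, so their errors are seldom independent (Driscoll and Kraay, 1998; Andrews, 2005).

How much these common shocks matter for a given coefficient is rarely known. They may reach only a small share of the units, or their effects may cancel across units. Gon\c{c}alves (2011) develops inference for linear panels that accommodates different degrees of cross-sectional dependence, and Pakel (2019) studies its effect on the bias of smooth nonlinear estimators. For FEQR, only the two extremes have been analysed.

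At one extreme the units are independent. Kato, Galvao and Montes-Rojas (2012) obtain a centred normal limit at rate $\sqrt{NT}$ if $N^2(\log N)^3/T\to0$, and Galvao, Gu and Volgushev (2020) weaken this to $N(\log T)^2/T\to0$. Galvao and Kato (2016) find a bias of order $1/T$ for a smoothed estimator. Arellano, Higgins and Weidner (2026) and Chiang and Wu (2026) have recently derived this bias for the unsmoothed estimator. They obtain a normal limit with a nonrandom shift for $N=o(T^3)$, given independence over time and enough smoothness. Chiang and Wu also cover serially dependent panels with $N/T$ bounded.

At the other extreme the shocks are strong. Chiang, Galvao and Wei (2026), henceforth CGW, prove asymptotic normality at rate $\sqrt T$. They require that $N\to\infty$ with $(\log N)^2/T\to0$, that the common shocks are independent or $M$-dependent over time, and that the idiosyncratic shocks are i.i.d. Their limit is nondegenerate only for contrasts whose score has a non-vanishing common component. This leaves open the distribution between the two extremes, and whether the restrictions on $N$ and on serial dependence are needed.

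We address both questions in the model of CGW, extended to strongly mixing common and idiosyncratic shocks. Our only condition on the panel dimensions is $T\to\infty$. The results depend on the long-run variance $\sigma_N^2$ of the averaged influence function, whose order ranges from $1/N$ without shocks to $1$ with strong shocks.

First, the estimation error is $O_p(\sigma_N/\sqrt T+1/T)$, and it has a centred normal limit whenever $T\sigma_N^2\to\infty$ (Theorem \ref{thm:main}). This contains Theorems 1 and 3 of CGW. Second, we find the distribution without that condition (Theorem \ref{thm:second}). The term of order $1/T$, which is deterministic for independent units, becomes a quadratic form in time averages of the shocks. The limit can then be non-normal for any finite limit of $T\sigma_N^2$ (Proposition \ref{prop:example}). Third, we give a confidence interval that is valid throughout, and a lower bound on the length of any such interval (Theorem \ref{thm:ci}).

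The proofs profile out the intercepts, which turns the score into a rank statistic (Gutenbrunner and Jure\v{c}kov\'a, 1992), and then use convexity (Hjort and Pollard, 1993). Arellano, Higgins and Weidner (2026) and Chiang and Wu (2026) take the same route, and the idea of bounding the mean of a Bahadur remainder separately from its fluctuation appears in Galvao, Gu and Volgushev (2020). Here the mean must be computed given the common shocks, when a unit's observations are dependent and non-stationary. We use an exact leave-one-out identity that holds under dependence (Lemma \ref{lem:mean}) and an argument on spacings (Lemma \ref{lem:pivot}). The two 2026 papers give related exact formulas under independence over time.

Non-normal limits are known for two-way clustered means (Menzel, 2021) and misspecified linear panels (Juodis, 2025). In our example the score is asymptotically normal, and non-normality enters through the second-order term of the estimator. Hounyo and Lin (2026) study two-way clustering in quantile regression. Chiang, Galvao, Wei and Wu (2026) estimate additive time effects, with errors that are independent across units.

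Section \ref{sec:model} sets out the model, Section \ref{sec:theory} states the distribution theory, and Section \ref{sec:inference} treats inference. Section \ref{sec:extension} removes all cross-sectional structure from the $\sqrt T$ theory. Section \ref{sec:example} works out an example and Section \ref{sec:conclusion} concludes. Proofs are in the appendix.

\subsection*{Notations}

We write $\|\cdot\|$ for the Euclidean norm and $A'$ for a transpose. A bar denotes a time average, as in $\overline{x}_i=T^{-1}\sum_{t=1}^Tx_{it}$. Limits are taken as $T\to\infty$, with $N=N_T\ge1$ an arbitrary sequence. The true parameters and the whole distribution of the data may change with $T$, but the number of regressors, the quantile level and the constants in the assumptions may not. The assumptions need only hold for large $T$. The letter $C$ denotes a finite constant that does not depend on $i$, $N$ or $T$.

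\section{Model and Estimation}\label{sec:model}

Fix $\tau\in(0,1)$. As in CGW, we condition on the individual heterogeneity and write
\begin{align}
&Y_{it}=\alpha_{i0}+X_{it}'\beta_0+\epsilon_{it},\qquad P(\epsilon_{it}\le0\mid X_{it})=\tau,\label{eq:model}\\
&(X_{it},\epsilon_{it})=g_i(B_t,U_{it}),\qquad t\in\mathbb Z.\label{eq:dgp}
\end{align}
Here $X_{it}\in\R^p$, the common shocks $B_t$ and idiosyncratic shocks $U_{it}$ are latent elements of standard Borel spaces, and the $g_i$ are unknown measurable maps. Let $\bB=\{B_t\}_{t\in\mathbb Z}$. Since $g_i$ may change with the sample size, the influence of $\bB$ may fade at any rate.

With $\rho_\tau(u)=u(\tau-\idf\{u<0\})$, the FEQR estimator is any measurable choice of
\begin{align}
(\hat\alpha_1,\dots,\hat\alpha_N,\hat\beta)\in\arg\min\sum_{i=1}^N\sum_{t=1}^T\rho_\tau(Y_{it}-\alpha_i-X_{it}'\beta).\label{eq:feqr}
\end{align}

\section{Asymptotic Theory}\label{sec:theory}

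\subsection{Asymptotic Normality}

\begin{assumption}[Bounded regressors]\label{a:x}
$\|X_{it}\|\le C_X$ almost surely.
\end{assumption}

\begin{assumption}[Mixing shocks]\label{a:mix}
The sequences $\bB,\{U_{1t}\}_t,\dots,\{U_{Nt}\}_t$ are mutually independent. Each is strictly stationary, with strong mixing coefficient at lag $l$ at most $\mu_l$. Here $1=\mu_0\ge\mu_1\ge\cdots$ is a fixed sequence with $\sum_l\mu_l^{1/2}<\infty$.
\end{assumption}

\begin{assumption}[Conditional densities]\label{a:dens}
There are variables $W_{it}=w_i(B_t,U_{it})$, having $X_{it}$ as a component, such that:
\begin{enumerate}
\item[(a)] given $W_{it}$, the error $\epsilon_{it}$ is independent of $\big(\bB,\{(X_{is},\epsilon_{is})\}_{s\ne t}\big)$;
\item[(b)] given $W_{it}=w$, it has a distribution function $F_i(\cdot\mid w)$ with a density $f_i(\cdot\mid w)$. On a fixed interval $[-u_0,u_0]$, $u_0>0$, this density is bounded by $C_f$ and is $C_f$-Lipschitz.
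\end{enumerate}
\end{assumption}

The variable $W_{it}$ need not be observed. If $U_{it}$ is independent over $t$, part (a) holds automatically with $W_{it}=(X_{it},B_t)$. If $U_{it}$ consists of a mixing component and independent i.i.d.\ noise, add the mixing component to $W_{it}$. If $\epsilon_{it}=h_i(X_{it},B_t)+u_{it}$, with $u_{it}$ a Gaussian AR(1) process independent of the regressors and of $\bB$, add $(u_{i,t-1},u_{i,t+1})$ to both $U_{it}$ and $W_{it}$. Lagged dependent variables are excluded here, but are allowed in Section \ref{sec:extension}.

Let $\psi_{it}=\tau-\idf\{\epsilon_{it}\le0\}$, $f_{it}=f_i(0\mid W_{it})$ and $f_i=\E f_{it}$. Define
\[
\gamma_i=\frac{\E[f_{it}X_{it}]}{f_i},\qquad Z_{it}=X_{it}-\gamma_i,\qquad H_i=\E[f_{it}Z_{it}Z_{it}'],\qquad\Gamma_N=\frac1N\sum_{i=1}^NH_i.
\]
By iterated expectations, these four objects do not depend on the choice of $W_{it}$.

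\begin{assumption}[Jacobian matrix]\label{a:jac}
Every $f_i$, and every eigenvalue of $\Gamma_N$, is at least $c_0>0$.
\end{assumption}

Write $s_t=N^{-1}\sum_iZ_{it}\psi_{it}$ for the score of period $t$, and put
\[
S_{NT}=\frac1T\sum_{t=1}^Ts_t,\qquad\vartheta=\Gamma_N^{-1}S_{NT},\qquad V_N=\Gamma_N^{-1}\Big(\sum_{l\in\mathbb Z}\E[s_0s_l']\Big)\Gamma_N^{-1}.
\]
Fix a unit vector $c\in\R^p$. For the contrast $c'\beta_0$, define
\[
\sigma_N^2=c'V_Nc,\qquad r_T=\frac{\sigma_N}{\sqrt T}+\frac1T,\qquad J_t=\E[c'\Gamma_N^{-1}s_t\mid B_t].
\]
Up to a term $O(1/N)$, $\sigma_N^2$ is the long-run variance of the common component $J_t$. Its order may differ from one contrast to another.

\begin{assumption}[Common component]\label{a:clt}
At least one of the following holds:
\begin{enumerate}
\item[(a)] $(\E J_t^4)^{1/4}=O(\sigma_N+T^{-1/2})$;
\item[(b)] $\bB$ is $M$-dependent for some fixed $M\ge0$.
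\end{enumerate}
\end{assumption}

This assumption serves only to give the score a central limit theorem. It does not bound the strength of the shocks from below. Part (a) is automatic if $\sigma_N$ is bounded away from zero or if $J_t=0$.

\begin{theorem}[Asymptotic normality]\label{thm:main}
Let Assumptions \ref{a:x}--\ref{a:jac} hold, let $T\to\infty$, and let $N\ge1$ be arbitrary.
\begin{enumerate}
\item[(i)] For every nonrandom sequence $K_T\to\infty$,
\begin{align}
\hat\beta-\beta_0=\Gamma_N^{-1}S_{NT}+o_p\Big(\frac1{\sqrt{NT}}+\frac{K_T}T\Big).\label{eq:linear}
\end{align}
Moreover, $1/(CN)\le\sigma_N^2\le C$ and $c'(\hat\beta-\beta_0)=O_p(r_T)$.
\item[(ii)] If Assumption \ref{a:clt} holds and $T\sigma_N^2\to\infty$, then
\[
\frac{\sqrt T\,c'(\hat\beta-\beta_0)}{\sigma_N}\dto\mathcal N(0,1).
\]
\item[(iii)] If $V_N\to V$, then $\sqrt T(\hat\beta-\beta_0)\dto\mathcal N(0,V)$.
\end{enumerate}
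\end{theorem}

We prove this in Section \ref{pf:main}.

\begin{remark}[Comparison with CGW]
The hypotheses of Theorem 1 of CGW imply Assumptions \ref{a:x}--\ref{a:jac} with $W_{it}=(X_{it},B_t)$, and imply that $V_N$ converges to their matrix $\Gamma^{-1}\Sigma\Gamma^{-1}$. Part (iii) therefore contains that theorem, and likewise their $M$-dependent extension. We also dispense with their global identification condition and their lower bound on the density given $B_t$, which fails for additive Gaussian shocks.

Their proof uses $\max_i|\hat\alpha_i-\alpha_{i0}|=o_p(1)$, which can be false here. With independent standard normal errors and $(\log N)/T\to\infty$, some unit has all its errors above one with probability tending to one. \hfill$\lozenge$
\end{remark}

\begin{remark}[The threshold]
With strong shocks, $T\sigma_N^2\to\infty$ means only $T\to\infty$. Without shocks it means $N/T\to0$. In between, suppose $J_t=N^{-d}h(B_t)$, where $h(B_t)$ is a fixed bounded process with positive long-run variance. This is the order that arises when the shocks reach $N^{1-d}$ units. Then $\sigma_N^2\asymp N^{-2d}+N^{-1}$, and part (ii) applies if $N^{\min(2d,1)}/T\to0$. \hfill$\lozenge$
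\end{remark}

\subsection{Second-Order Distribution}

When $T\sigma_N^2$ is bounded, terms of order $1/T$ enter the limit. To identify them we need a derivative of the density.

\begin{assumption}[Differentiability at zero]\label{a:diff}
There are functions $\dot f_i(w)$ and a fixed function $\omega$ with $\omega(u)\to0$ as $u\to0$ such that $|f_i(u\mid w)-f_i(0\mid w)-u\dot f_i(w)|\le|u|\,\omega(u)$ for $|u|\le u_0$.
\end{assumption}

For nonrandom $(a,\theta)$, let $D_i(a,\theta)=\E[\dot f_i(W_{it})Z_{it}(a+Z_{it}'\theta)^2]$. With $a_i^\circ=\overline\psi_i/f_i$, define
\begin{align*}
q_i(\theta)&=-\overline{fZ}_i\,a_i^\circ-\big(\overline{fZZ'}_i-H_i\big)\theta-\tfrac12D_i(a_i^\circ,\theta),\\
Q_{NT}(\theta)&=\frac1N\sum_{i=1}^Nq_i(\theta),\qquad b_N=\frac1N\sum_{i=1}^N\frac{\E[f_{it}Z_{it}\psi_{it}]}{f_i},\\
\mathcal P_T&=\Gamma_N^{-1}\Big\{S_{NT}+Q_{NT}(\vartheta)+\frac{b_N}T\Big\}.
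\end{align*}
Let $\xi_{it}$ stack the centred variables $\psi_{it}$, $Z_{it}\psi_{it}$, $f_{it}Z_{it}$ and $f_{it}Z_{it}Z_{it}'-H_i$. Then $c'\mathcal P_T$ is a polynomial of degree at most two in $(\overline\xi_1,\dots,\overline\xi_N)$, with nonrandom coefficients. Let $\mathcal G_T$ be this polynomial evaluated at a centred Gaussian vector with the same covariance matrix. Diagonalising its quadratic part gives a finite sum
\begin{align}
\mathcal G_T\overset d=\E\mathcal G_T+\sum_j\{\upsilon_{jT}\zeta_j+\nu_{jT}(\zeta_j^2-1)\}.\label{eq:chaos}
\end{align}
Here and below, $\zeta_0,\zeta_1,\dots$ are independent standard normal variables.

\begin{theorem}[Distribution in all regimes]\label{thm:second}
Let Assumptions \ref{a:x}--\ref{a:jac} and \ref{a:diff} hold, let $T\to\infty$, and let $N\ge1$ be arbitrary.
\begin{enumerate}
\item[(i)] $\hat\beta-\beta_0=\mathcal P_T+o_p\big((NT)^{-1/2}+T^{-1}\big)$.
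\item[(ii)] Under Assumption \ref{a:clt}(a), for every bounded Lipschitz function $\varphi$,
\[
\E\varphi\big(c'(\hat\beta-\beta_0)/r_T\big)-\E\varphi\big(\mathcal G_T/r_T\big)\to0.
\]
\item[(iii)] Under Assumption \ref{a:clt}(a), all subsequential limit laws of $c'(\hat\beta-\beta_0)/r_T$ are normal, possibly degenerate or with nonzero mean, if and only if $\max_j|\nu_{jT}|=o(r_T)$.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{pf:second}.

\begin{remark}[Why the bias is random]
The variable $a_i^\circ$ is the leading error in the $i$th intercept once the regressors are centred, and $q_i$ is its second-order effect on the slope score. For independent units these effects average to a constant. If the data are also independent over time, then
\[
\E Q_{NT}(0)+\frac{b_N}T=-\frac{\tau(1-\tau)}{2NT}\sum_{i=1}^N\frac{\E[\dot f_i(W_{it})Z_{it}]}{f_i^2},
\]
which gives the bias found by Arellano, Higgins and Weidner (2026) and Chiang and Wu (2026). In that setting, and with more smoothness, their remainders are smaller than ours. With common shocks the $a_i^\circ$ move together, so $TQ_{NT}$ can stay random however large $N$ is. This can happen even if $J_t=0$. \hfill$\lozenge$
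\end{remark}

\section{Statistical Inference}\label{sec:inference}

The researcher does not know whether $T\sigma_N^2$ is large. We obtain validity in both cases by widening the subsample $t$ interval of Ibragimov and M\"uller (2010).

Fix $R\ge2$ and split the periods into consecutive blocks $\mathcal T_1,\dots,\mathcal T_R$ whose lengths differ by at most one. Let $\hat\beta^{(j)}$ solve \eqref{eq:feqr} on block $j$, and let $\bar\beta$ be the average of these estimates. Let $t^*_\alpha$ be the $1-\alpha/2$ quantile of Student's law with $R-1$ degrees of freedom, where $\alpha\in(0,1/2)$. For any positive $K_T\to\infty$, set
\[
\mathcal C_T=\Big[c'\hat\beta\pm\Big(t^*_\alpha\hat s+\frac{K_T}T\Big)\Big],\qquad\hat s^2=\frac1{R(R-1)}\sum_{j=1}^R\big(c'\hat\beta^{(j)}-c'\bar\beta\big)^2.
\]
No density estimate or lag truncation is needed.

\begin{theorem}[Robust inference and its cost]\label{thm:ci}
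\leavevmode
\begin{enumerate}
\item[(i)] Under Assumptions \ref{a:x}--\ref{a:clt}, $\liminf P(c'\beta_0\in\mathcal C_T)\ge1-\alpha$, and $\mathcal C_T$ has length $O_p(\sigma_N/\sqrt T+K_T/T)$. If $T\sigma_N^2/K_T^2\to\infty$, the coverage tends to $1-\alpha$.
\item[(ii)] Fix the sequence $N_T$. Let $\mathcal D_T$ be any interval computed from the data such that $\liminf P(c'\beta_0\in\mathcal D_T)\ge1-\alpha$ along every sequence of designs satisfying Assumptions \ref{a:x}--\ref{a:jac} and \ref{a:clt}(b) for some constants. Then, along every such sequence and for every $K<\infty$,
\[
\liminf P\{\operatorname{length}(\mathcal D_T)\ge K/T\}\ge1-2\alpha.
\]
\end{enumerate}
\end{theorem}

Section \ref{pf:ci} contains the proof.

\begin{remark}[Uniformity and adaptation]
Part (i) holds along arbitrary sequences. Coverage is therefore uniform over $N$ and over designs that satisfy the assumptions with common constants. Part (ii) shows that $K_T$, which may diverge arbitrarily slowly, cannot be replaced by a constant.

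It follows that a robust interval can have the classical length $O_p((NT)^{-1/2})$ at designs without shocks if and only if $N/T\to0$. For sufficiency, take $K_T=(T/N)^{1/4}$. We do not claim that the term $\sigma_N/\sqrt T$ is optimal, and $\mathcal C_T$ is conservative when $T\sigma_N^2$ is bounded. \hfill$\lozenge$
\end{remark}

\section{Extension: Arbitrary Cross-Sectional Dependence}\label{sec:extension}

At the scale $T^{-1/2}$, neither the structure \eqref{eq:dgp} nor smoothness given the shocks is needed. The next result permits any dependence across units, including identical errors, as well as feedback from past errors to regressors.

\begin{theorem}[Root-$T$ theory without a shock structure]\label{thm:general}
Let \eqref{eq:model} and Assumptions \ref{a:x}, \ref{a:dens}(b) and \ref{a:jac} hold with $W_{it}=X_{it}$. Suppose that, for each $i$, $\{(X_{it},\epsilon_{it})\}_t$ is strictly stationary with strong mixing coefficients at most $\mu_l$, where $\mu_l$ is as in Assumption \ref{a:mix}. Then, for arbitrary $N\ge1$,
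\[
\hat\beta-\beta_0=\Gamma_N^{-1}S_{NT}+o_p(T^{-1/2}).
\]
If $\{s_t\}$ is also strictly stationary with mixing coefficients at most $\mu_l$, and $V_N\to V$, then $\sqrt T(\hat\beta-\beta_0)\dto\mathcal N(0,V)$.
\end{theorem}

See Section \ref{pf:general} for the proof.

\section{An Analytical Example}\label{sec:example}

Let $\tau=1/2$ and $p=1$. Let all $B_t$ and $X_{it}$ be independent and uniform on $\{-1,1\}$. Given these variables, the errors are independent with densities
\begin{align}
f(u\mid X_{it},B_t)=\frac1{2\pi}\Big\{1+\frac{B_t}2\sin u+\frac{X_{it}}2\sin2u\Big\},\qquad|u|\le\pi.\label{eq:example}
\end{align}
The shock moves the median of every unit, yet it has no first-order effect on the slope. For even $T$, let $\tilde\beta=2\hat\beta-(\hat\beta^{(1)}+\hat\beta^{(2)})/2$ be the half-panel jackknife of Dhaene and Jochmans (2015).

\begin{proposition}[Sharpness of the threshold]\label{prop:example}
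This design satisfies \eqref{eq:model}, \eqref{eq:dgp} and Assumptions \ref{a:x}--\ref{a:diff}, with $\sigma_N^2=\pi^2/N$. If $T\sigma_N^2\to\varrho^2\in[0,\infty)$, then
\[
T(\hat\beta-\beta_0)\dto\varrho\zeta_0-\frac{\pi^2}2-\frac12(\zeta_1^2-1),\qquad T(\tilde\beta-\beta_0)\dto\varrho\zeta_0-\zeta_1\zeta_2.
\]
Neither limit is normal.
\end{proposition}

The calculation is in Section \ref{pf:example}. By the convergence of types theorem, no nonrandom centring and scaling gives $\hat\beta$ a nondegenerate normal limit here. Hence $T\sigma_N^2\to\infty$ in Theorem \ref{thm:main}(ii) cannot be weakened to any finite lower bound. The jackknife removes the mean of the second-order term, but raises its variance from $1/2$ to $1$.

\section{Conclusion}\label{sec:conclusion}

The normal approximation for FEQR needs neither strong common shocks nor a separate restriction on $N$. It holds when $T\sigma_N^2$ diverges. Otherwise the incidental parameter problem can change the shape of the limit as well as its location. Extending Theorem \ref{thm:second} to lagged dependent variables, and finding less conservative intervals below the threshold, are left open.

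\appendix
\section*{Appendix}
\subsection*{Notations}

Write $\E_B=\E[\,\cdot\mid\bB]$, $\lambda=\Gamma_N^{-1}c$, $m_{it}=\lambda'Z_{it}\psi_{it}$ and $m_t=\lambda's_t$. Given $\bB$, the units are independent. Also $\|Z_{it}\|\le2C_X$ and $\E[f_{it}Z_{it}]=0$. Let
\[
\mathcal F_{it}=\sigma\big(\bB,W_{it},\{(X_{is},\epsilon_{is})\}_{s\ne t}\big).
\]
By Assumption \ref{a:dens}, $\epsilon_{it}$ has law $F_i(\cdot\mid W_{it})$ given $\mathcal F_{it}$. Its density is at least $f_{it}/2$ within distance $f_{it}\min(u_0,1)/(2C_f)$ of zero, so
\begin{align}
\min\{F_i(0\mid W_{it}),\,1-F_i(0\mid W_{it})\}\ge f_{it}^2/C.\label{eq:mass}
\end{align}

Put $\hat\theta=\hat\beta-\beta_0$, $e_{it}(\theta)=\epsilon_{it}-Z_{it}'\theta$, $k=\lceil\tau T\rceil$ and $\kappa=k-\tau T$. Let $\hat a_i(\theta)$ be the $k$th smallest of $e_{i1}(\theta),\dots,e_{iT}(\theta)$. Rank these residuals, breaking ties by $t$. Let $\chi_{it}(\theta)$ equal $1$, $1-\kappa$ or $0$ according as the rank of $e_{it}(\theta)$ is below, equal to or above $k$. Then $\sum_t\chi_{it}(\theta)=\tau T$. The profiled scores and their linearisation errors are
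\[
G_i(\theta)=\frac1T\sum_{t=1}^TZ_{it}\{\tau-\chi_{it}(\theta)\},\qquad G=\frac1N\sum_{i=1}^NG_i,\qquad\Delta_i(\theta)=G_i(\theta)-\overline{Z\psi}_i+H_i\theta.
\]
Let $\Theta_K=\{\theta:\|\theta\|\le K/\sqrt T\}$ and $\delta=T^{-1/8}$. Let $[u]$ be the point of $[-\delta,\delta]$ nearest to $u$.

We call centred random vectors $x_T$ of fixed dimension \emph{asymptotically Gaussian} if $\var(x_T)$ is bounded and $\E e^{\mathrm iv'x_T}-e^{-v'\var(x_T)v/2}\to0$ for every $v$. This property is preserved under approximation in $L^2$ and may be checked along subsequences.

\section{Proof of the Main Results}

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

Lemma \ref{lem:mix}(i), Jensen's inequality and conditional independence give
\begin{align}
\E\|\overline\xi_i\|^4+\E\|S_{NT}\|^4\le\frac C{T^2},\qquad\E\|S_{NT}-\E_BS_{NT}\|^2\le\frac C{NT}.\label{eq:moments}
\end{align}
Let $\theta$ be $\bB$-measurable and $O_p(T^{-1/2})$. By definition, $G(\theta)=S_{NT}-\Gamma_N\theta+N^{-1}\sum_i\Delta_i(\theta)$. To bound the last term in probability, we may set $\theta$ to zero on the $\bB$-measurable event $\{\theta\notin\Theta_K\}$, with $K$ large and fixed. The $\Delta_i(\theta)$ are independent given $\bB$, so Lemma \ref{lem:unit}(ii) gives
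\begin{align}
\E\Big\|\frac1N\sum_i\{\Delta_i(\theta)-\E_B\Delta_i(\theta)\}\Big\|^2\le\frac1{N^2}\sum_i\E\|\Delta_i(\theta)\|^2=o\Big(\frac1{NT}\Big).\label{eq:fluct}
\end{align}
Lemma \ref{lem:mean}(i) bounds the conditional means. Hence
\begin{align}
G(\theta)=S_{NT}-\Gamma_N\theta+O_p(T^{-1})+o_p((NT)^{-1/2}).\label{eq:G1}
\end{align}

\textbf{(i).} We may assume $K_T\le\sqrt T$. Put $d_T=(NT)^{-1/2}+K_T/T$ and $\theta^*=\E_B\vartheta$. For fixed $h$, \eqref{eq:G1} applies to $\theta=\theta^*+d_T\Gamma_N^{-1}h$. It verifies the hypothesis of Lemma \ref{lem:convex} with $z_T=(S_{NT}-\E_BS_{NT})/d_T$, and \eqref{eq:linear} follows.

Lemma \ref{lem:var} gives the bounds on $\sigma_N^2$, and hence $(NT)^{-1/2}\le Cr_T$. It also gives $c'\vartheta=O_p(r_T)$. The remainder in \eqref{eq:linear} is $o_p(K_Tr_T)$ for every $K_T\to\infty$, so it is $O_p(r_T)$.

\textbf{(ii).} Take $K_T=\sigma_N\sqrt T$. The remainder in \eqref{eq:linear} is then $o_p(\sigma_N/\sqrt T)$, and $r_T\sim\sigma_N/\sqrt T$. By Lemma \ref{lem:clt} with $R=1$, $c'\vartheta/r_T$ is asymptotically Gaussian. By Lemma \ref{lem:var} its variance tends to one.

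\textbf{(iii).} If $c'Vc>0$, Assumption \ref{a:clt}(a) holds because $J_t$ is bounded, and (ii) applies. If $c'Vc=0$, then $\sqrt Tr_T\to0$ and (i) gives $\sqrt Tc'\hat\theta=o_p(1)$. The Cram\'er--Wold device completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:second}}\label{pf:second}

\textbf{(i).} Each coordinate of $q_i(\theta)$ is a quadratic form in $(\overline\xi_i,\theta)$ with bounded coefficients. By \eqref{eq:moments}, any random $\theta_1,\theta_2=O_p(T^{-1/2})$ therefore satisfy
\begin{align}
Q_{NT}(\theta_1)=O_p(T^{-1}),\qquad\|Q_{NT}(\theta_1)-Q_{NT}(\theta_2)\|\le O_p(T^{-1/2})\|\theta_1-\theta_2\|.\label{eq:Qlip}
\end{align}
For $\bB$-measurable $\theta\in\Theta_K$, the $q_i(\theta)$ are independent given $\bB$ and $\E\|q_i(\theta)\|^2=O(T^{-2})$. Thus $Q_{NT}(\theta)-\E_BQ_{NT}(\theta)=O_p(N^{-1/2}T^{-1})$. Put $d_T=(NT)^{-1/2}+T^{-1}$. With \eqref{eq:fluct} and Lemma \ref{lem:mean}(ii), we obtain
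\[
G(\theta)=S_{NT}-\Gamma_N\theta+Q_{NT}(\theta)+b_N/T+o_p(d_T)
\]
for every $\bB$-measurable $\theta=O_p(T^{-1/2})$.

Take $\theta=\E_B\vartheta+d_T\Gamma_N^{-1}h$. Since $\theta-\vartheta=O_p(d_T)$, \eqref{eq:Qlip} lets us replace $Q_{NT}(\theta)$ by $Q_{NT}(\vartheta)$. Now apply Lemma \ref{lem:convex} with $\theta^*=\E_B\vartheta$ and
\[
z_T=\{S_{NT}-\E_BS_{NT}+Q_{NT}(\vartheta)+b_N/T\}/d_T=O_p(1).
\]

\textbf{(ii).} Since $d_T\le Cr_T$, it suffices to compare $\mathcal G_T/r_T$ with
\begin{align}
\frac{c'\mathcal P_T}{r_T}=\frac{c'\vartheta}{r_T}+\frac1{Tr_T}\lambda'\Big\{\frac1N\sum_{i=1}^NTq_i(\vartheta)+b_N\Big\}.\label{eq:poly}
\end{align}
We reduce to a fixed dimension by sampling units, as in Maurey's empirical method. Draw $i_1,\dots,i_n$ uniformly from $\{1,\dots,N\}$, independently of each other and of everything else. Replace the average over $i$ in \eqref{eq:poly} by the average over these draws. Because $Tr_T\ge1$ and $\E\|Tq_i(\vartheta)\|^2\le C$, the mean squared change is at most $C/n$. The same bound holds for the Gaussian version.

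Fix $n$ and any nonrandom indices $i_1,\dots,i_n$, possibly depending on $T$. The new expression is a polynomial with bounded coefficients in
\[
\big(c'\vartheta/r_T,\ \sqrt T\vartheta,\ \sqrt T\,\overline\xi_{i_1},\dots,\sqrt T\,\overline\xi_{i_n}\big).
\]
This vector is asymptotically Gaussian by Lemma \ref{lem:clt}(i). It is linear in $(\overline\xi_1,\dots,\overline\xi_N)$, so its Gaussian counterpart has the same covariance matrix. Along any subsequence on which this matrix and the coefficients converge, the two polynomials have the same limit law. The difference between the two expectations of $\varphi$ thus tends to zero, uniformly in the indices because these were arbitrary. The difference in (ii) therefore has limit superior at most $C_\varphi n^{-1/2}$ in absolute value. Let $n\to\infty$.

\textbf{(iii).} By (ii), we may work with $\mathcal G_T/r_T$, which is bounded in $L^2$. Put $\upsilon_j=\upsilon_{jT}/r_T$ and $\nu_j=\nu_{jT}/r_T$, so that $\sum_j(\upsilon_j^2+2\nu_j^2)\le C$. By \eqref{eq:chaos}, the cumulant of order $n\ge2$ is
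\[
\sum_j\big\{2^{n-1}(n-1)!\,\nu_j^n+2^{n-3}n!\,\upsilon_j^2\nu_j^{n-2}\big\}.
\]
Each moment is therefore bounded, and cumulants converge along weakly convergent subsequences. If $\max_j|\nu_j|\to0$, every limit has vanishing cumulants of order three and above, and so is normal. Conversely, if every limit is normal, the fourth cumulant tends to zero. It is at least $48\max_j\nu_j^4$. \qed

\subsection{Proof of Theorem \ref{thm:ci}}\label{pf:ci}

\textbf{(i).} Theorem \ref{thm:main}(i), applied to each block, gives $\hat s=O_p(r_T)$ and hence the length bound. For coverage, we pass to a subsequence on which $T\sigma_N^2$ is bounded or diverges.

If it is bounded, then $c'\hat\theta=O_p(1/T)$ and the coverage tends to one. If it diverges, apply \eqref{eq:linear} to each block and to the whole sample, with $\sigma_N\sqrt T$ as the diverging sequence. By Lemmas \ref{lem:var} and \ref{lem:clt}, the variables $\sqrt{T/R}\,c'(\hat\beta^{(j)}-\beta_0)/\sigma_N$ converge jointly to independent standard normals, and $c'(\hat\beta-\bar\beta)=o_p(\sigma_N/\sqrt T)$. Thus $c'\hat\theta/\hat s$ converges to Student's law with $R-1$ degrees of freedom. Adding $K_T/T$ can only increase coverage, and this term is $o_p(\hat s)$ if $T\sigma_N^2/K_T^2\to\infty$.

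\textbf{(ii).} We adapt the contamination argument of Bahadur and Savage (1956) by adding a rare but persistent common shock. Fix a sequence of designs in the class, $K>0$, $\eta>0$ and an integer $L$. Independently of the design and of each other, draw i.i.d.\ Bernoulli$(\eta/T)$ variables $\iota_t$ and i.i.d.\ standard normal variables $u_{it}$. Put $I_t=\max(\iota_t,\dots,\iota_{t-L+1})$, so that $\varpi=P(I_t=1)\sim L\eta/T$. Define
\[
\tau_i(x)=\tau-\frac{1-\varpi}\varpi\big\{P(\epsilon_{it}\le Kx'c/T\mid X_{it}=x)-\tau\big\}.
\]
For large $T$, $|\tau_i(x)-\tau|\le C_fC_XK/(T\varpi)$. Choose $L$ so large that $\tau_i(x)\in(0,1)$ for large $T$. With $\Phi$ the standard normal distribution function, set
\[
\beta^\dagger=\beta_0+\frac{Kc}T,\qquad\epsilon^\dagger_{it}=\begin{cases}\epsilon_{it}-KX_{it}'c/T,&I_t=0,\\u_{it}-\Phi^{-1}(\tau_i(X_{it})),&I_t=1,\end{cases}
\]
and $Y^\dagger_{it}=\alpha_{i0}+X_{it}'\beta^\dagger+\epsilon^\dagger_{it}$. The choice of $\tau_i$ gives $P(\epsilon^\dagger_{it}\le0\mid X_{it})=\tau$.

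The new design has idiosyncratic shocks $(U_{it},u_{it})$ and $\max(M,L)$-dependent common shocks $(B_t,I_t)$. Given $\mathcal F_{it}$, all the $I_s$ and $\{u_{is}\}_{s\ne t}$, the law of $\epsilon^\dagger_{it}$ depends only on $(W_{it},I_t)$. It is either normal with unit variance or a shift of $F_i(\cdot\mid W_{it})$ by $O(1/T)$. So Assumption \ref{a:dens} holds on $[-u_0/2,u_0/2]$. The densities at zero satisfy $\E|f^\dagger_{it}-f_{it}|=O(1/T)$ uniformly in $i$, so Assumption \ref{a:jac} holds with $c_0/2$. The new sequence is therefore in the class.

When $I_t=0$ we have $Y^\dagger_{it}=Y_{it}$. The two samples thus coincide except on an event of probability at most $(T+L)\eta/T$. Under the original design, $\mathcal D_T$ then contains both $c'\beta_0$ and $c'\beta_0+K/T$ with probability at least $1-2\alpha-\eta-o(1)$. Let $\eta\downarrow0$. \qed

\subsection{Proof of Theorem \ref{thm:general}}\label{pf:general}

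Lemma \ref{lem:unit} concerns one unit at a time. With the triangle inequality, it gives $G(\theta)=S_{NT}-\Gamma_N\theta+o_p(T^{-1/2})$ uniformly on $\Theta_K$. Likewise, Lemma \ref{lem:mix}(i) gives $S_{NT}=O_p(T^{-1/2})$. Apply Lemma \ref{lem:convex} with $\theta^*=0$, $d_T=T^{-1/2}$ and $z_T=\sqrt TS_{NT}$. Under the additional conditions, $\var(\sqrt T\vartheta)=V_N+O(1/T)$ by \eqref{eq:cov}, and Lemma \ref{lem:mix}(ii) gives the normal limit. \qed

\subsection{Proof of Proposition \ref{prop:example}}\label{pf:example}

Let $U_{it}$ consist of $X_{it}$ and a uniform variable that generates $\epsilon_{it}$, and take $W_{it}=(X_{it},B_t)$. Integrating \eqref{eq:example} gives $\E[\psi_{it}\mid W_{it}]=B_t/(2\pi)$, so \eqref{eq:model} holds. Further,
\begin{gather*}
f_{it}=\Gamma_N=\frac1{2\pi},\qquad Z_{it}=X_{it},\qquad J_t=0,\qquad b_N=0,\\
\dot f_i(W_{it})=\frac{X_{it}+B_t/2}{2\pi},\qquad D_i(a,\theta)=\frac{a^2+\theta^2}{2\pi}.
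\end{gather*}
Assumptions \ref{a:x}--\ref{a:diff} follow with $u_0=1$. Given $\bB$, the $m_{it}$ are i.i.d.\ and uniform on $\{-\pi,\pi\}$. Hence $\sigma_N^2=\pi^2/N$, the variable $\vartheta$ is independent of $\bB$, and $T\vartheta\dto\varrho\zeta_0$.

Since $T/N$ is bounded, Theorem \ref{thm:second}(i) gives
\[
\hat\beta-\beta_0=\vartheta-\frac1N\sum_i\big(2\pi\overline X_i\overline\psi_i+2\pi^2\overline\psi_i^{\,2}\big)-\frac{\vartheta^2}2+o_p(T^{-1}).
\]
We have $\E_B[\overline X_i\overline\psi_i]=0$ and $4\pi^2\E_B\overline\psi_i^{\,2}=\overline B^2+(\pi^2-1)/T$. The average over $i$ differs from its conditional mean by $O_p(N^{-1/2}T^{-1})$. Therefore
\[
T(\hat\beta-\beta_0)=T\vartheta-\tfrac12T\overline B^2-\tfrac12(\pi^2-1)+o_p(1),
\]
which gives the first limit.

Apply the same formula to the two half-panels, whose shock averages we denote by $\overline B_{(1)}$ and $\overline B_{(2)}$. This yields $T(\tilde\beta-\beta_0)=T\vartheta-(T/2)\overline B_{(1)}\overline B_{(2)}+o_p(1)$, and hence the second limit. The first limit has third cumulant $-1$ and the second has fourth cumulant $6$. \qed

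\section{Auxiliary Lemmas}

We use two standard facts about strong mixing. First, the coefficients of a finite collection of independent sequences are at most the sum of their individual coefficients (Bradley, 2005, Theorem 5.1). So $\bB$ together with any $n$ of the sequences $\{U_{it}\}_t$ has coefficients at most $(n+1)\mu_l$. Second, if the $\sigma$-fields of $x$ and $y$ have mixing coefficient at most $\mu$, then
\begin{align}
|\cov(x,y)|\le4\mu\|x\|_{L^\infty}\|y\|_{L^\infty},\qquad|\cov(x,y)|\le8\mu^{1/2}\|x\|_{L^4}\|y\|_{L^4}\label{eq:cov}
\end{align}
(Hall and Heyde, 1980, Theorem A.5 and Corollary A.2). Since $\mu_l^{1/2}$ is non-increasing and summable, $\mu_l=o(l^{-2})$ and $\sum_ll\mu_l<\infty$.

Lemma \ref{lem:mix} is classical, and we prove it in the form needed for triangular arrays. The other lemmas are stated under Assumptions \ref{a:x}--\ref{a:jac}. Lemmas \ref{lem:convex} and \ref{lem:unit} also hold, with the same proofs, under the conditions of Theorem \ref{thm:general}. To prove a claim uniformly in $i$, we argue along an arbitrary sequence $i=i_T$ and drop the index $i$.

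\begin{lemma}[Sums of mixing variables]\label{lem:mix}
For each $n$, let $y_1,\dots,y_n$ be centred variables with strong mixing coefficients at most $C\mu_l$.
\begin{enumerate}
\item[(i)] If $|y_t|\le C$, then $\E(\sum_ty_t)^4=O(n^2)$.
\item[(ii)] If $\E y_t^4\le C$, then $n^{-1/2}\sum_ty_t$ is asymptotically Gaussian.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $t_1\le\dots\le t_4$ have largest gap $l$. Splitting the product at that gap gives $|\E y_{t_1}\cdots y_{t_4}|\le C\mu_l+C\mu_{t_2-t_1}\mu_{t_4-t_3}$. At most $3n(l+1)^2$ quadruples have largest gap $l$. The fourth moment is thus at most $Cn\sum_{l<n}(l+1)^2\mu_l+Cn^2=O(n^2)$.

(ii) Truncate $y_t$ at level $L$ and recentre. By \eqref{eq:cov}, the discarded part of the normalised sum has variance at most $C\sum_l\min(L^{-2},\mu_l^{1/2})$, which vanishes as $L\to\infty$. So we may assume that the $y_t$ are bounded.

Keep $O(n^{1/4})$ blocks of length $\lfloor n^{3/4}\rfloor$, separated by gaps of length $g=\lfloor n^{1/2}\rfloor$. The $O(n^{3/4})$ omitted terms contribute variance $O(n^{-1/4})$. Replacing the blocks by independent copies changes the characteristic function by $O(n^{1/4}\mu_g)=o(1)$ and the variance by $O(\sum_{l\ge g}\mu_l)=o(1)$. By (i), the fourth moments of the normalised blocks sum to $O(n^{-1/4})$. Lyapunov's theorem applies.
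\end{proof}

\begin{lemma}[From the score to the estimator]\label{lem:convex}
Let $d_T>0$, and let $\theta^*$ and $z_T=O_p(1)$ be random vectors. Suppose that, for each fixed $h\in\R^p$,
\[
G(\theta^*+d_T\Gamma_N^{-1}h)/d_T=z_T-h+o_p(1).
\]
Then $\hat\theta=\theta^*+d_T\Gamma_N^{-1}z_T+o_p(d_T)$.
\end{lemma}

\begin{proof}
After a change of intercepts, \eqref{eq:feqr} minimises $\sum_{i,t}\rho_\tau(e_{it}(\theta)-a_i)$. We have $\rho_\tau(u)\ge\{\tau-\chi_{it}(\theta)\}u$ for all $u$, with equality at $u=e_{it}(\theta)-\hat a_i(\theta)$. Since $\sum_t\{\tau-\chi_{it}(\theta)\}=0$, every $a_i$ satisfies
\[
\sum_t\rho_\tau(e_{it}(\hat\theta)-a_i)\ge\sum_t\rho_\tau(e_{it}(\theta)-\hat a_i(\theta))-TG_i(\theta)'(\hat\theta-\theta).
\]
Sum over $i$ at the optimal intercepts. Optimality gives $G(\theta)'(\hat\theta-\theta)\ge0$ for every $\theta$.

Fix $\eta,L>0$ and a finite $\eta/4$-net of the ball of radius $L+\eta$. Consider the event that $\|z_T\|\le L$ and that the $o_p(1)$ terms have norm at most $\eta/4$ on the net. Let $y=(\hat\theta-\theta^*)/d_T-\Gamma_N^{-1}z_T$. If $y\ne0$, choose $h$ in the net within $\eta/4$ of $z_T+\eta y/\|y\|$. Then $v=G(\theta^*+d_T\Gamma_N^{-1}h)/d_T$ is within $\eta/2$ of $-\eta y/\|y\|$, and
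\[
0\le v'\{y+\Gamma_N^{-1}(z_T-h)\}\le-\eta\|y\|/2+2\eta^2/c_0.
\]
So $\|y\|\le4\eta/c_0$ on this event. Its probability is arbitrarily close to one for large $L$ and then large $T$.
\end{proof}

\begin{lemma}[Unit-level linearisation]\label{lem:unit}
For fixed $K$, uniformly in $i$:
\begin{enumerate}
\item[(i)] $P\{\sup_{\theta\in\Theta_K}|\hat a_i(\theta)|\ge x\}\le C_K/(T^2x^4)$ for $0<x\le1$;
\item[(ii)] $\E\sup_{\theta\in\Theta_K}\big\{|[\hat a_i(\theta)]-a_i^\circ|^2+\|\Delta_i(\theta)\|^2\big\}=o(1/T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\tilde Z_t=(1,Z_t')'$, $v=(a,\theta')'$ and
\[
\Psi(v)=(\Psi_1(v),\Psi_2(v)')'=\frac1T\sum_t\tilde Z_t(\tau-\idf\{\epsilon_t\le\tilde Z_t'v\}).
\]
The differences $\idf\{e_t(\theta)\le a\}-\chi_t(\theta)$ are all nonnegative if $a\ge\hat a(\theta)$, and all nonpositive otherwise. Their sum is $-T\Psi_1(a,\theta)$. This and the definition of $k$ give
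\begin{align}
\|G_i(\theta)-\Psi_2(a,\theta)\|\le C|\Psi_1(a,\theta)|,\qquad\hat a(\theta)\le a\iff\Psi_1(a,\theta)\le0.\label{eq:compare}
\end{align}

(i) For $0<x\le\min(u_0,c_0/C_f)$, we have $\E\Psi_1(x,0)\le-c_0x/2$ and $\E\Psi_1(-x,0)\ge c_0x/2$. By \eqref{eq:compare}, Lemma \ref{lem:mix}(i) and Markov's inequality, $P(|\hat a(0)|>x)\le C/(T^2x^4)$. Since $|\hat a(\theta)-\hat a(0)|\le2C_X\|\theta\|$, enlarging the constant gives (i).

(ii) We first show that, for fixed $L$,
\begin{align}
\sup_{\|v\|\le L/\sqrt T}\|\Psi(v)-\Psi(0)+\operatorname{diag}(f,H)v\|=o_p(T^{-1/2}).\label{eq:equi}
\end{align}
For nonrandom $v$ in this ball, the vector inside the norm has mean $O(1/T)$, because $\E[f_t\tilde Z_t\tilde Z_t']=\operatorname{diag}(f,H)$. The summands of $\Psi(v)-\Psi(0)$ are bounded and are nonzero with probability $O(T^{-1/2})$. By \eqref{eq:cov}, the variance is at most $C_LT^{-1}\sum_l\min(\mu_l,T^{-1/2})=o(1/T)$. Next, all $v_1$ within $\eta/\sqrt T$ of $v$ satisfy
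\[
\|\Psi(v_1)-\Psi(v)\|\le\frac CT\sum_t\idf\{|\epsilon_t-\tilde Z_t'v|\le C\eta/\sqrt T\}.
\]
The right side has mean at most $C\eta/\sqrt T$ and, as before, variance $o(1/T)$. Taking a finite net and then letting $\eta\downarrow0$ proves \eqref{eq:equi}.

Since $a^\circ=\Psi_1(0)/f=O_p(T^{-1/2})$, \eqref{eq:equi} shows that, for fixed $\eta\ge0$ and uniformly on $\Theta_K$,
\[
\Psi_1(a^\circ\pm\eta/\sqrt T,\theta)=\mp f\eta/\sqrt T+o_p(T^{-1/2}),\qquad\Psi_2(a^\circ,\theta)=\overline{Z\psi}-H\theta+o_p(T^{-1/2}).
\]
By \eqref{eq:compare}, both $\hat a(\theta)-a^\circ$ and $\Delta(\theta)$ are $o_p(T^{-1/2})$ uniformly on $\Theta_K$. By (i), so is $[\hat a(\theta)]-a^\circ$.

It remains to check uniform integrability. By (i), $\sqrt T\sup_{\Theta_K}|[\hat a(\theta)]|$ is bounded in $L^3$. By \eqref{eq:compare} with $a=0$,
\[
\sup_{\Theta_K}\|G_i(\theta)\|\le C\|\Psi(0)\|+\frac CT\sum_t\idf\{|\epsilon_t|\le CK/\sqrt T\}.
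\]
Lemma \ref{lem:mix}(i) then shows that $\sqrt T\sup_{\Theta_K}\|\Delta(\theta)\|$ and $\sqrt Ta^\circ$ are bounded in $L^4$. This proves (ii).
\end{proof}

In the next two lemmas, $\theta$ is a $\bB$-measurable element of $\Theta_K$, and we suppress it. We take $T$ large enough that $2\le k\le T-1$. Given $\mathcal F_t$, the residual $e_t$ has the continuous distribution function $F_t(u)=F(u+Z_t'\theta\mid W_t)$, so almost surely there are no ties. Let $t^*$ be the period with $e_{t^*}=\hat a$. Let $a_t^-<a_t^+$ be the $(k-1)$th and $k$th smallest of the $T-1$ residuals other than $e_t$. These are $\mathcal F_t$-measurable, and almost surely
\begin{align}
\hat a=\operatorname{median}(a_t^-,e_t,a_t^+),\qquad\{e_t\le\hat a\}=\{e_t<a_t^+\},\qquad\{t^*=t\}=\{a_t^-<e_t<a_t^+\}.\label{eq:loo}
\end{align}
By Lemma \ref{lem:unit}(i), $P(|\hat a|\ge\delta)=O(T^{-3/2})$.

\begin{lemma}[Law of the interpolated observation]\label{lem:pivot}
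Uniformly in $i$ and over measurable $\phi$ with $|\phi|\le1$,
\[
\E\Big|\E_B\phi(W_{it^*})-\frac{\E[\phi(W_{it})f_{it}]}{f_i}\Big|\to0.
\]
\end{lemma}

\begin{proof}
Write $\phi_t=\phi(W_t)$ and $\ell_t=[a_t^+]-[a_t^-]$. By \eqref{eq:loo} and the Lipschitz condition,
\begin{align}
P(t^*=t,\,|\hat a|<\delta\mid\mathcal F_t)=F_t([a_t^+])-F_t([a_t^-])=\{f_t+O(\delta)\}\ell_t.\label{eq:pivot}
\end{align}
We relate $\ell_t$ to spacings that do not depend on $t$. With $e_{(j)}$ the order statistics of all $T$ residuals, let
\[
\ell^-=[e_{(k)}]-[e_{(k-1)}],\qquad\ell^+=[e_{(k+1)}]-[e_{(k)}],\qquad\Pi^\pm=T\,\E_B\ell^\pm.
\]
Always $\ell_t\le\ell^-+\ell^+$. For large $T$, if $\epsilon_t>2\delta$ then $[e_t]=\delta$ is the largest possible clipped value, so $\ell_t=\ell^-$. Likewise $\ell_t=\ell^+$ if $\epsilon_t<-2\delta$.

Fix $\eta\in(0,c_0/4)$ and put $f_t^\eta=f_t\idf\{f_t\ge\eta\}$. Define
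\[
y_t^\pm=\phi_tf_t^\eta\,\frac{\idf\{\mp\epsilon_t>2\delta\}}{P(\mp\epsilon_t>2\delta\mid W_t)},
\]
with $y_t^\pm=0$ when $f_t<\eta$. By \eqref{eq:mass}, $|y_t^\pm|\le C_\eta$ for large $T$. Also $\E[y_t^\pm\mid\mathcal F_t]=\phi_tf_t^\eta$ and $y_t^\pm\ell_t=y_t^\pm\ell^\pm$. Hence
\[
\sum_t\E_B[\phi_tf_t^\eta\ell_t]=\E_B\big[T\ell^\pm\,\overline{y^\pm}\big].
\]
We have $|\E y_t^\pm-\E[\phi_tf_t]|\le\eta$ and $T\ell^\pm\le2T\delta$. Chebyshev's inequality gives $P(|\overline{y^\pm}-\E y_t^\pm|>\eta)\le C_\eta/T$. Splitting on this event yields
\begin{align}
\E\Big|\sum_t\E_B[\phi_tf_t^\eta\ell_t]-\E[\phi_tf_t]\,\Pi^\pm\Big|\le2\eta\,\E\Pi^\pm+C_\eta\delta.\label{eq:spacing}
\end{align}

By \eqref{eq:pivot}, $f_t^\eta\ell_t\le2P(t^*=t\mid\mathcal F_t)$ for large $T$, so $\sum_t\E_B[f_t^\eta\ell_t]\le2$. Taking $\phi=1$ in \eqref{eq:spacing} then gives $\limsup\E\Pi^\pm\le4/c_0$. Combining \eqref{eq:pivot}, \eqref{eq:spacing} and $\ell_t\le\ell^-+\ell^+$, we get
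\[
\E\big|\E_B\phi_{t^*}-\E[\phi_tf_t]\,\Pi^-\big|\le C(\eta+\delta)\E[\Pi^-+\Pi^+]+C_\eta\delta+P(|\hat a|\ge\delta).
\]
Letting $T\to\infty$ and then $\eta\downarrow0$ shows that the left side tends to zero. The case $\phi=1$ gives $\Pi^--1/f\to0$ in $L^1$, and the lemma follows.
\end{proof}

\begin{lemma}[Conditional mean of the profiled score]\label{lem:mean}
Uniformly in $i$:
\begin{enumerate}
\item[(i)] $\E\|\E_B\Delta_i(\theta)\|=O(1/T)$;
\item[(ii)] under Assumption \ref{a:diff},
\[
\E\Big\|\E_B[\Delta_i(\theta)-q_i(\theta)]-\frac{\E[f_{it}Z_{it}\psi_{it}]}{Tf_i}\Big\|=o(1/T).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Given $\mathcal F_t$, the variable $F_t(e_t)$ is uniform on $[0,1]$. By \eqref{eq:loo}, $F_t(\hat a)$ is this variable clipped to the interval with endpoints $F_t^\pm=F_t(a_t^\pm)$. Its conditional mean is $F_t^+-\int_{F_t^-}^{F_t^+}v\,dv$, while $P(e_t\le\hat a\mid\mathcal F_t)=F_t^+$. This gives the exact identity
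\[
\E[\idf\{e_t\le\hat a\}-F_t(\hat a)\mid\mathcal F_t]=\int_{F_t^-}^{F_t^+}v\,dv=\E[F_t(\hat a)\idf\{t^*=t\}\mid\mathcal F_t].
\]
Now $\chi_t=\idf\{e_t\le\hat a\}-\kappa\idf\{t^*=t\}$ and $\E[\psi_t\mid\mathcal F_t]=\tau-F(0\mid W_t)$. Multiplying by $Z_t$ and averaging over $t$, we obtain
\begin{align}
\E_B\Delta(\theta)=\E_BA(\hat a)+\frac1T\E_B\big[Z_{t^*}\{\kappa-F_{t^*}(\hat a)\}\big],\label{eq:identity}
\end{align}
where
\[
A(a)=H\theta-\frac1T\sum_tZ_t\{F(a+Z_t'\theta\mid W_t)-F(0\mid W_t)\}.
\]
Since $A$ is bounded, replacing $A(\hat a)$ by $A([\hat a])$ costs $O(T^{-3/2})$ in $L^1$.

(i) For $|a|\le\delta$, the Lipschitz condition gives
\begin{align}
A(a)=-\overline{fZ}\,a-\big(\overline{fZZ'}-H\big)\theta+O(a^2+\|\theta\|^2).\label{eq:taylor}
\end{align}
By Lemmas \ref{lem:mix} and \ref{lem:unit}, each of $\overline{fZ}$, $\overline{fZZ'}-H$, $[\hat a]$ and $\theta$ is $O(T^{-1/2})$ in $L^2$. Hence $\E\|A([\hat a])\|=O(1/T)$. The last term of \eqref{eq:identity} is bounded by $C/T$.

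(ii) Under Assumption \ref{a:diff}, the remainder in \eqref{eq:taylor} equals
\[
-\frac1{2T}\sum_t\dot f(W_t)Z_t(a+Z_t'\theta)^2+o(1)(a^2+\|\theta\|^2),
\]
uniformly over $|a|\le\delta$, and $|\dot f|\le C_f$. At $a=[\hat a]$, the last term is $o(1/T)$ in $L^1$. In the other terms, replace $[\hat a]$ by $a^\circ$. By Lemma \ref{lem:unit}(ii) and the Cauchy--Schwarz inequality, this costs $o(1/T)$ in $L^1$. Then replace the time averages involving $\dot f$ by their means, which costs $O(T^{-3/2})$ by Lemma \ref{lem:mix}(i). Thus $\E\|A(\hat a)-q(\theta)\|=o(1/T)$.

Finally, let $\phi(W_t)=Z_t\{\kappa-F(0\mid W_t)\}$. On $\{|\hat a|<\delta\}$, we have $Z_{t^*}\{\kappa-F_{t^*}(\hat a)\}=\phi(W_{t^*})+O(\delta)$. Since $\E[f_tZ_t]=0$, also $\E[\phi(W_t)f_t]=\E[f_tZ_t\psi_t]$. Lemma \ref{lem:pivot}, applied to each coordinate, shows that the last term of \eqref{eq:identity} is $\E[f_tZ_t\psi_t]/(Tf)+o(1/T)$ in $L^1$.
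\end{proof}

\begin{lemma}[Variance of the score]\label{lem:var}
For finite integer intervals $\mathcal T,\mathcal T'$ that are equal or disjoint,
\[
\Big|\cov\Big(\sum_{t\in\mathcal T}m_t,\sum_{t\in\mathcal T'}m_t\Big)-|\mathcal T\cap\mathcal T'|\,\sigma_N^2\Big|\le C.
\]
Moreover, $1/(CN)\le\sigma_N^2\le C$.
\end{lemma}

\begin{proof}
Applying \eqref{eq:cov} to each pair of units gives $|\cov(m_0,m_l)|\le C\mu_{|l|}$. Since $\sum_ll\mu_l<\infty$, the first claim and the upper bound follow.

For the lower bound, let $y_{it}=m_{it}-\E[m_{it}\mid W_{it}]$. Then $\E[y_{it}\mid\mathcal F_{it}]=0$, so $\E[y_{it}m_{is}]=0$ for $s\ne t$. Also $\E_By_{it}=0$, so $y_{it}$ is uncorrelated with $m_{js}$ and $y_{js}$ for all $j\ne i$ and all $s$. By \eqref{eq:mass} and the Cauchy--Schwarz inequality,
\[
\frac1N\sum_i\E[y_{it}m_{it}]=\frac1N\sum_i\E y_{it}^2\ge\frac1{CN}\sum_i\E[(\lambda'Z_{it})^2f_{it}^2]\ge\frac{(\lambda'\Gamma_N\lambda)^2}C\ge\frac1C.
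\]
Let $\mathcal Y=\sum_i\sum_{t=1}^ny_{it}$ for any $n$. Then $\E\mathcal Y^2\le CNn$ and $\E[\mathcal Y\sum_{t=1}^nm_t]\ge n/C$. Hence $\var(\sum_{t=1}^nm_t)\ge n/(CN)$. Divide by $n$ and let $n\to\infty$ with the design fixed.
\end{proof}

\begin{lemma}[CLT for the score]\label{lem:clt}
Fix $R\ge1$, take blocks as in Section \ref{sec:inference}, and let $L_j=(Tr_T)^{-1}\sum_{t\in\mathcal T_j}m_t$.
\begin{enumerate}
\item[(i)] Under Assumption \ref{a:clt}(a), for fixed $n$ and any indices $i_1,\dots,i_n$ depending on $T$, the vector $(L_1,\dots,L_R,\sqrt T\vartheta,\sqrt T\,\overline\xi_{i_1},\dots,\sqrt T\,\overline\xi_{i_n})$ is asymptotically Gaussian.
\item[(ii)] Under Assumption \ref{a:clt}(b), if $T\sigma_N^2\to\infty$, then $(L_1,\dots,L_R)$ is asymptotically Gaussian.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:var} and \eqref{eq:moments}, the variances are bounded and $NTr_T\ge\sqrt{NT}/C$. Passing to a subsequence, we may assume that $N$ is constant or diverges. If $N$ is constant, all the shocks are jointly mixing with coefficients at most $(N+1)\mu_l$, and Lemma \ref{lem:mix}(ii) gives both claims.

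Let $N\to\infty$. Put $\mathcal I=\{i_1,\dots,i_n\}$ in case (i) and $\mathcal I=\emptyset$ in case (ii). Fix a linear combination of the coordinates, and let $\omega_t$ be the coefficient of $L_j$ for $t\in\mathcal T_j$. Define
\[
x_i=\frac1{NTr_T}\sum_t\omega_t(m_{it}-\E_Bm_{it}).
\]
Lemma \ref{lem:mix}(i) gives $\E x_i^4\le C/N^2$. Both $\sum_{i\in\mathcal I}x_i$ and $\sqrt T(\vartheta-\E_B\vartheta)$ vanish in $L^2$. Up to these terms, the linear combination is $A+\sum_{i\notin\mathcal I}x_i$, where
\[
A=\frac1{Tr_T}\sum_t\omega_tJ_t+\frac1{\sqrt T}\sum_ty_t.
\]
Here $y_t$ is a bounded centred function of $(B_t,\{U_{it}\}_{i\in\mathcal I})$, and $y_t=0$ in case (ii).

Given $\bB$ and the shocks of the units in $\mathcal I$, the $x_i$ with $i\notin\mathcal I$ are independent and centred. Their sum is thus uncorrelated with $A$. By Lyapunov's bound, its conditional characteristic function at $s$ differs from $e^{-s^2v/2}$ by $O(N^{-1/2})$ in $L^1$, where $v=\sum_{i\notin\mathcal I}\E_Bx_i^2$.

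We claim that $v-\E v\to0$ in $L^1$. The variable $\E_Bx_i^2$ is a nonrandom factor, at most $C/N$, times $T^{-1}\sum_{s,t}\omega_s\omega_t\cov(m_{is},m_{it}\mid\bB)$. The conditional covariance at lag $l$ is a function of $(B_t,B_{t+l})$, bounded by $C\mu_l$. Lags beyond $l_0$ therefore contribute at most $C\sum_{l>l_0}\mu_l$ to $v$. For each fixed lag, the weighted time average has variance $O(1/T)$, uniformly in $i$. This proves the claim.

It remains to show that $A$ is asymptotically Gaussian. In case (i), $J_t/(\sqrt Tr_T)$ is bounded in $L^4$, so Lemma \ref{lem:mix}(ii) applies. In case (ii), pass to a subsequence on which $\var(A)$ converges. A zero limit is trivial. Otherwise we use Theorem 1.1 of Janson (2021): for fixed $M$, the standardised row sums of a centred $M$-dependent triangular array converge to $\mathcal N(0,1)$ if Lindeberg's condition holds relative to the variance of the row sums. That condition holds because the summands of $A$ are bounded by $C/(Tr_T)\to0$.
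\end{proof}

\section*{References}

Andrews, D. W. K. (2005). Cross-section regression with common shocks. \emph{Econometrica} 73, 1551--1585.

Arellano, M., A. Higgins and M. Weidner (2026). Quantile methods in large panels with fixed effects. arXiv:2610.38665.

Bahadur, R. R. and L. J. Savage (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Annals of Mathematical Statistics} 27, 1115--1122.

Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. \emph{Probability Surveys} 2, 107--144.

Chiang, H. D., A. F. Galvao and C.-M. Wei (2026). Panel quantile regression with common shocks. arXiv:2602.19201.

Chiang, H. D., A. F. Galvao, C.-M. Wei and W. B. Wu (2026). Two-way fixed-effects panel quantile regression. arXiv:2611.35144.

Chiang, H. D. and W. B. Wu (2026). Bias correction and inference for panel quantile regression. arXiv:2610.36443.

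Dhaene, G. and K. Jochmans (2015). Split-panel jackknife estimation of fixed-effect models. \emph{Review of Economic Studies} 82, 991--1030.

Driscoll, J. C. and A. C. Kraay (1998). Consistent covariance matrix estimation with spatially dependent panel data. \emph{Review of Economics and Statistics} 80, 549--560.

Galvao, A. F., J. Gu and S. Volgushev (2020). On the unbiased asymptotic normality of quantile regression with fixed effects. \emph{Journal of Econometrics} 218, 178--215.

Galvao, A. F. and K. Kato (2016). Smoothed quantile regression for panel data. \emph{Journal of Econometrics} 193, 92--112.

Gon\c{c}alves, S. (2011). The moving blocks bootstrap for panel linear regression models with individual fixed effects. \emph{Econometric Theory} 27, 1048--1082.

Gutenbrunner, C. and J. Jure\v{c}kov\'a (1992). Regression rank scores and regression quantiles. \emph{Annals of Statistics} 20, 305--330.

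Hall, P. and C. C. Heyde (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

Hjort, N. L. and D. Pollard (1993). Asymptotics for minimisers of convex processes. arXiv:1107.3806.

Hounyo, U. and J. Lin (2026). Two-way clustering robust variance estimator in quantile regression models. arXiv:2602.16376.

Ibragimov, R. and U. K. M\"uller (2010). $t$-statistic based correlation and heterogeneity robust inference. \emph{Journal of Business and Economic Statistics} 28, 453--468.

Janson, S. (2021). A central limit theorem for $m$-dependent variables. arXiv:2108.12263.

Juodis, A. (2025). This shock is different: Estimation and inference in misspecified two-way fixed effects panel regressions. \emph{Econometric Theory}.

Kato, K., A. F. Galvao and G. V. Montes-Rojas (2012). Asymptotics for panel quantile regression models with individual effects. \emph{Journal of Econometrics} 170, 76--91.

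Koenker, R. (2004). Quantile regression for longitudinal data. \emph{Journal of Multivariate Analysis} 91, 74--89.

Koenker, R. and G. Bassett (1978). Regression quantiles. \emph{Econometrica} 46, 33--50.

Menzel, K. (2021). Bootstrap with cluster-dependence in two or more dimensions. \emph{Econometrica} 89, 2143--2188.

Pakel, C. (2019). Bias reduction in nonlinear and dynamic panels in the presence of cross-section dependence. \emph{Journal of Econometrics} 213, 459--492.

\end{document}
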